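\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Beyond the Hadamard parametrization: The quadratic maps that preserve
second-order KKT points}
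\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entrywise squaring maps the unit sphere onto the probability simplex. Li,
McKenzie and Yin proved that it matches the second-order KKT points of any smooth
objective on the simplex with those of its pullback to the sphere. We determine
all maps given by quadratic forms that have this property. They are exactly the
maps with convex image whose matrices, together with the identity, span a Jordan
algebra. The correspondence therefore extends from the simplex to the trace-one
slice of any product of second-order cones and real, complex or quaternionic
semidefinite cones, and to no other compact convex set. In particular, it fails
for every quadratic parametrization of a polytope that is not a simplex. For the
admissible maps we also give a dimension-free bound on the first-order error at
approximate second-order points. The characterization carries over to
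unconstrained quadratic parametrizations of cones.
\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_n$ be real symmetric $N\times N$ matrices and let $\cS$ be the
unit sphere of $\R^N$. Put
\[
 q(z)=(z^\top A_1z,\dots,z^\top A_nz),\qquad K=\conv q(\cS),\qquad
 L=\spn\{I,A_1,\dots,A_n\}.
\]
For a $C^2$ function $f:\R^n\to\R$ we compare the problem
\begin{equation}
 \operatorname*{minimize}_{x\in K}\ f(x) \tag{P}\label{P}
\end{equation}
with its \emph{quadratic parametrization}
\begin{equation}
 \operatorname*{minimize}_{z\in\cS}\ \{g(z):=f(q(z))\}. \tag{Q}\label{Q}
\end{equation}
When $A_i=e_ie_i^\top$, the map $q(z)=z\odot z$ is the Hadamard parametrization
and $K$ is the standard simplex. The main theorem of Li, McKenzie and Yin
\cite[Theorem~1]{LMY} states that in this case $z$ is a second-order KKT point of
\eqref{Q} if and only if $q(z)$ is a second-order KKT point of \eqref{P}. A
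method that avoids strict saddles on the sphere then avoids them on the simplex.

Other quadratic maps can hide saddles. For example,
$q(z)=(z_1^2-z_2^2,\,z_3^2-z_4^2)$ maps the sphere onto the planar $\ell_1$ ball.
For $f(x)=-x_2^2$, the gradient and Hessian of $g$ vanish at
$z=(1,1,0,0)/\sqrt2$. Yet $q(z)=0$ is an interior point at which $f$ has negative
curvature. Would a better choice of $q$, perhaps with many more variables, repair
this? More generally, how far does the theorem of \cite{LMY} extend? We give a
complete answer.

\begin{theorem*}[informal]
The second-order KKT points of \eqref{P} and \eqref{Q} correspond for every $f$
if and only if $q(\cS)$ is convex and $X^2\in L$ for every $X\in L$.
\end{theorem*}

The ``if'' part contains the theorem of \cite{LMY}, where $L$ consists of the
diagonal matrices. The ``only if'' part is the main contribution. It makes no
assumption on $N$, on the $A_i$ or on the shape of $K$. It yields a list of all
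convex sets that can be treated in this way (Corollary~\ref{cor:sets}), and the
$\ell_1$ ball in dimension two or more is not on the list.

\paragraph{Notation}
We identify a symmetric matrix $X$ with its bilinear form. For a subspace $U$,
the orthogonal projection onto $U$ is $P_U$ and the restricted form is $X|_U$, so
$\ker(X|_U)=\{z\in U:Xz\perp U\}$. The positive semidefinite members of $L$ form
the cone $L_+$. A \emph{flat} of $L$ is the kernel of a member of $L_+$. The zero
subspace and the whole space are flats, and so is any intersection of flats. An
\emph{atom} is a minimal nonzero flat. A vector $\zeta$ is \emph{separating} if
$X\zeta\ne0$ for all nonzero $X\in L$. We write $\ri$ for the relative interior.

\paragraph{Jordan Calculus}
By a \emph{Jordan algebra} we mean a linear space $\cJ$ of symmetric operators on
a Euclidean space $V$ that contains $I$ and is closed under squaring. We use the
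following standard facts, proved in Appendix~\ref{app}.
\begin{description}
\item[(J1)] If $X,Y\in\cJ$, then $\cJ$ contains $XYX$, the spectral projections
of $X$, the positive and negative parts of $X$, and the pseudoinverse
$X^\dagger$.
\item[(J2)] The flats of $\cJ$ are the ranges of the projections in $\cJ$. They
are closed under sums and orthogonal complements. Every flat is an orthogonal sum
of atoms, and $X|_E$ is scalar for $X\in\cJ$ and $E$ an atom. The flats form a
modular lattice, whose length is called the \emph{rank} of $\cJ$.
\item[(J3)] Suppose $\cJ$ has rank two. The singular members of $\cJ_+$ of trace
one form a smooth sphere $\Sigma(\cJ)$ of dimension $\dim\cJ-2$, and
$B\mapsto\ker B$ is a bijection from $\Sigma(\cJ)$ to the atoms. The tangent
space at $B$ is $\{X\in\cJ:\tr X=0,\ X|_{\ker B}=0\}$. Here the trace may be
replaced by any linear functional that is positive on $\cJ_+\setminus\{0\}$. If
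$\dim\cJ\ge3$, every atom has dimension $\frac12\dim V$.
\end{description}

\section{Prior and Related Work}

\paragraph{Squared variables}
The use of squared slack variables to derive second-order conditions is classical
\cite[Section~3.3.2]{Bertsekas}. After \cite{LMY}, Ding and Wright proved exact
and approximate correspondences for nonlinear programs \cite{DW1}, and Tang and
Toh studied Hadamard parametrizations of polyhedra \cite{TT}. Kumar, Rahman,
Srivastava and Absil \cite{KRSA} asked which other transformations preserve KKT
points. They extended the theorem of \cite{LMY} to products of simplices and to a
class of entrywise strictly convex maps.

\paragraph{Matrix factorizations}
The closest positive result is also due to Ding and Wright \cite{DW2}. They prove
the correspondence for $F\mapsto FF^\top$ with $F$ real and square, also in the
presence of nonlinear constraints, which we do not treat. They show that it can
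fail for $F\mapsto F^2$ with $F$ symmetric. Both of these maps are covered by our
criterion (Section~\ref{sec:ext}). The test direction in our
Lemma~\ref{lem:approx} adapts the one used at rank-deficient Burer--Monteiro
factors, for which approximate bounds are also known \cite{BVB}.

\paragraph{General parametrizations}
Levin, Kileel and Boumal \cite{LKB} characterize the smooth maps that send
second-order points to \emph{first}-order points, and we borrow their idea of
testing a map on quadratic objectives. Their result on second-order points of the
original problem applies where the map is a submersion onto a smooth part of the
feasible set. We know of no earlier classification of the quadratic maps that
preserve second-order KKT points.

\paragraph{Jordan algebras}
The structure theory and the quadratic maps attached to Jordan algebras are
classical \cite{JvNW,Albert,FK}. For another characterization of Jordan algebras
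among spaces of symmetric matrices, by their inverses, see \cite{BES}. Radeschi
\cite{Radeschi} studied the maps from spheres onto balls given by Clifford
systems. Mendes and Radeschi \cite{MR} showed that the quadratic forms constant
on the leaves of a singular Riemannian foliation make up a Jordan algebra. There,
closure under squaring comes directly from the equidistance of the leaves. Our
hypothesis gives no such metric information, and we use topology instead.
Saturated subspaces, which we use in Section~\ref{sec:flats}, also appear in
\cite{MR}. The end of Section~\ref{sec:jordan} is modelled on the topology of
compact projective planes \cite{Salzmann}.

\section{Landscape Analysis}\label{sec:landscape}

Each $X\in L$ determines an affine function $\ell_X$ on $\aff K$ by
\[
 \ell_X(q(z))=z^\top Xz\qquad(z\in\cS).
\]
Every affine function on $\aff K$ arises from exactly one $X$, and $\ell_X\ge0$
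on $K$ if and only if $X\succeq0$. Let $\ell'_X$ be the linear part of $\ell_X$,
defined on the linear space parallel to $\aff K$. Then
\begin{equation}\label{eq:Dq}
 \ell'_X(Dq(z)h)=2h^\top Xz\qquad(h\perp z).
\end{equation}
As $I\in L$, the annihilator of $Dq(z)(z^\perp)$ is $\{\ell'_X:X\in L,\ Xz=0\}$.
In particular, $q:\cS\to\aff K$ is a submersion at $z$ if and only if $z$ is
separating.

Fix $z\in\cS$, let $x=q(z)$, and define $G\in L$ by
$\ell_G(y)=\nabla f(x)^\top(y-x)$. Note that $z^\top Gz=0$.

\paragraph{KKT conditions on $z$}
Differentiating $g$ along great circles gives its Riemannian gradient and
Hessian:
\begin{equation}\label{eq:hess}
 \grad g(z)=2Gz,\qquad
 \Hess g(z)[h,h]=2h^\top Gh+u^\top\nabla^2f(x)u,\quad u=Dq(z)h,\ h\perp z.
\end{equation}
The point $z$ is a second-order KKT point of \eqref{Q} if $\grad g(z)=0$ and
$\Hess g(z)\succeq0$.

\paragraph{KKT conditions on $x$}
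The first-order condition is $\nabla f(x)^\top(y-x)\ge0$ for all $y\in K$, that
is, $G\succeq0$. Let $T_K(x)$ be the tangent cone and let
$\lin_K(x)=T_K(x)\cap-T_K(x)$ be the largest subspace in it. By duality,
\begin{equation}\label{eq:lin}
 \lin_K(x)=\{u:\ \ell'_B(u)=0\text{ for all }B\in L_+\text{ with }Bz=0\}.
\end{equation}

\begin{definition}\label{def}
A point $x$ of a closed convex set $K$ is a \emph{second-order KKT point} of $f$
on $K$ if it satisfies the first-order condition and
\begin{equation}\label{eq:second}
 \liminf_{k\to\infty}\frac{f(x+t_ku_k)-f(x)}{t_k^2}\ge0
\end{equation}
whenever $t_k\downarrow0$, $u_k\to u\in\lin_K(x)$ and $x+t_ku_k\in K$.
\end{definition}

This is the standard necessary condition on the second subderivative
\cite[Theorem~13.24]{RW} in its weak form, which tests only the directions in
$\lin_K(x)$. If $K$ is a polyhedron, one may take $u_k=u$, and \eqref{eq:second}
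reduces to $u^\top\nabla^2f(x)u\ge0$ on $\lin_K(x)$. For the simplex, $\lin_K(x)$
consists of the vectors with zero sum that vanish wherever $x$ does. So
Definition~\ref{def} is then exactly the definition in \cite{LMY}. For a curved
set, \eqref{eq:second} also accounts for the curvature of the boundary.

\begin{theorem}\label{thm:main}
For any symmetric matrices $A_1,\dots,A_n$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $C^2$ function $f$, a point $z\in\cS$ is a second-order KKT point
of \eqref{Q} if and only if $q(z)$ is a second-order KKT point of \eqref{P}.
\item For every polynomial $f$ of degree at most two, $q$ maps second-order KKT
points of \eqref{Q} to second-order KKT points of \eqref{P}.
\item $L$ is a Jordan algebra and has a separating vector.
\item $L$ is a Jordan algebra and $q(\cS)=K$.
\end{enumerate}
\end{theorem}

We first prove a lemma on the first-order condition, in a form that also applies
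to approximate second-order points.

\begin{lemma}\label{lem:approx}
Assume \textup{(c)}. Suppose $\|\grad g(z)\|\le\varepsilon$ and
$\Hess g(z)\succeq-\delta I$, where $\varepsilon,\delta\ge0$. Let
$\Lambda=\max_{y\in K}(y-x)^\top\nabla^2f(x)(y-x)$. Then
\[
 \gamma:=\max_{y\in K}\nabla f(x)^\top(x-y)\le
 \max\bigl\{\varepsilon,\ \delta+(\Lambda\varepsilon^2)^{1/3}\bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume $\gamma>\varepsilon$. The least eigenvalue of $G$ is $-\gamma$. Let
$E$ be an atom in its eigenspace and put $P=P_E\in L$. Let $\zeta$ be separating.
If $X\in L$ and $PX\zeta=0$, then $XPX\in L$ annihilates $\zeta$. Hence $XPX=0$,
and so $PX=0$. Thus evaluation at $\zeta$ embeds the space $PL=\{PX:X\in L\}$ in
$E$. By (J2), $PL=\R P\oplus PL(I-P)$, so $\dim PL(I-P)<\dim E$.

We can therefore choose a unit vector $w\in E$ orthogonal to $PL(I-P)z$. With
$\alpha=w^\top z$ we get
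\[
 w^\top Xz=w^\top PXPz=\alpha\,w^\top Xw\qquad(X\in L).
\]
Taking $X=G$ gives $2\gamma|\alpha|\le\varepsilon$. The vector $h=w-\alpha z$ is
orthogonal to $z$ and has norm at most one. It satisfies
$h^\top Gh=-\gamma+2\alpha^2\gamma$ and, by \eqref{eq:Dq},
$Dq(z)h=2\alpha(q(w)-x)$. From \eqref{eq:hess},
\[
 -\delta\le-2\gamma+4\alpha^2(\gamma+\Lambda)
 \le-2\gamma+\frac{\varepsilon^2}{\gamma}+\frac{\Lambda\varepsilon^2}{\gamma^2}
 \le-\gamma+\frac{\Lambda\varepsilon^2}{\gamma^2}.
\]
Either $\gamma\le(\Lambda\varepsilon^2)^{1/3}$ or the last fraction is at most
$(\Lambda\varepsilon^2)^{1/3}$. The bound follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (a) implies (b). Theorems~\ref{thm:flats} and~\ref{thm:jordan} below,
whose proofs do not use the present theorem, show that (b) implies (d). If
$q(\cS)=K$, then by Sard's theorem $q:\cS\to\aff K$ is a submersion somewhere, so
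(d) implies (c). We now assume (c) and prove the two halves of (a).

\begin{enumerate}
\item Let $x=q(z)$ be a second-order KKT point of \eqref{P}. From $G\succeq0$ and
$z^\top Gz=0$ we get $Gz=0$. Let $z(t)$ be a great circle with $z(0)=z$ and
velocity $h$. Then $q(z(t))=x+tu+O(t^2)$ with $u=Dq(z)h$. As $t$ takes both
signs, $u\in\lin_K(x)$. So \eqref{eq:second} gives $\Hess g(z)[h,h]\ge0$.

\item Let $z$ be a second-order KKT point of \eqref{Q}. Then $Gz=0$, and
Lemma~\ref{lem:approx} with $\varepsilon=\delta=0$ gives $G\succeq0$. Take
$t_k,u_k,u$ as in Definition~\ref{def} and put $y_k=x+t_ku_k$.

If $X\in L$ annihilates $z$, so do its positive and negative parts. By (J1) and
\eqref{eq:lin}, $\ell'_X(u)=0$. Hence $u\in Dq(z)(z^\perp)$. Let $h$ minimize
$h^\top Gh$ on the affine space $\{h\perp z:Dq(z)h=u\}$, and call the minimum
$\kappa$. That affine space is parallel to $(Lz)^\perp$, so $Gh=Xz$ for some
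$X\in L$. Let $P=P_{\ker G}\in L$. Since $PXPz=PGh=0$, we may replace $X$ by
$X-PXP$ and assume $PXP=0$. Fix $\eta>0$ and put $M=XG^\dagger X+\eta I\in L$.
Then
\[
 \ell_X(x)=0,\qquad \ell'_X(u)=2\kappa,\qquad \ell_M(x)=\kappa+\eta .
\]
For small $t>0$ the matrix $G-tX+t^2M$ is positive definite. Indeed, its block on
$\ran G$ is positive definite, and the Schur complement of that block is
$t^2\eta I+O(t^3)$. Evaluating the associated affine function at $y_k$, with
$t=t_k$, gives
\[
 \ell_G(y_k)\ge t_k^2\,\ell'_X(u_k)-t_k^2\,\ell_M(y_k)
 =t_k^2\,(\kappa-\eta+o(1)).
\]
As $\eta$ is arbitrary, Taylor's formula shows that the lower limit in
\eqref{eq:second} is at least
\[
 \kappa+\tfrac12u^\top\nabla^2f(x)u=\tfrac12\Hess g(z)[h,h]\ge0.\qedhere
\]
\end{enumerate}
\end{proof}

Call $q$ \emph{admissible} if it satisfies the conditions of
Theorem~\ref{thm:main}. Three corollaries follow.

\begin{corollary}\label{cor:sets}
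A nonempty compact convex set has an admissible parametrization if and only if it
is affinely isomorphic to
\[
 \{(x_1,\dots,x_r)\in C_1\times\dots\times C_r:\ \tr x_1+\dots+\tr x_r=1\},
\]
where each $C_i$ is a cone of positive semidefinite real, complex or quaternionic
Hermitian matrices, or a second-order cone $\{(s,v):\|v\|\le s\}$ with
$\tr(s,v)=2s$.
\end{corollary}

\begin{proof}
The map $x\mapsto(X\mapsto\ell_X(x))$ identifies $K$ with the set of linear
functionals on $L$ that are nonnegative on $L_+$ and equal to one at $I$. If $L$
is a Jordan algebra, $L_+$ is its cone of squares. Up to isomorphism, the Jordan
algebras of symmetric matrices are the direct sums of spin factors and algebras
of real, complex or quaternionic Hermitian matrices \cite{JvNW,Albert}. Their
cones of squares are the listed products, and are self-dual \cite{FK}. This
proves necessity.

Conversely, realize such an algebra by symmetric $k\times k$ matrices and let it
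act on $\R^{k\times k}$ by left multiplication. The identity matrix is a
separating vector, so (c) holds. An affine change of coordinates on $K$ leaves
$q$ quadratic on $\cS$ and does not change $L$.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $q$ be admissible.
\begin{enumerate}
\item If $K$ is a polytope, then it is a simplex. Up to an affine isomorphism,
$q(z)=(\|P_1z\|^2,\dots,\|P_rz\|^2)$ for mutually orthogonal projections $P_i$
with sum $I$.
\item If $K$ is a Euclidean ball of dimension $k\ge2$, then
$N\ge2^{\lfloor k/2\rfloor}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The only simple summand with a polyhedral cone is $\R$. So in the first case $L$
is spanned by mutually orthogonal projections. In the second case $L$ has rank
two, since a proper flat containing two orthogonal atoms would give a segment in
the boundary of $K$. By (J3), every traceless member of $L$ has a scalar square.
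A suitably scaled orthogonal basis of the traceless part thus consists of $k$
anticommuting involutions. These make $\mathbb{C}^N$ a module over a complex
Clifford algebra whose simple modules have dimension $2^{\lfloor k/2\rfloor}$.
\end{proof}

\begin{corollary}
Let $q$ be admissible and $f$ convex. Then $z$ is a second-order KKT point of
\eqref{Q} if and only if $q(z)$ minimizes $f$ on $K$. Under the hypotheses of
Lemma~\ref{lem:approx},
$f(q(z))-\min_Kf\le\max\{\varepsilon,\delta+(\Lambda\varepsilon^2)^{1/3}\}$.
\end{corollary}

\begin{proof}
By convexity, $f(x)-\min_Kf\le\gamma$. Conversely, a preimage of a minimizer of
$f$ minimizes $g$.
\end{proof}

\begin{remark}
The power $\varepsilon^{2/3}$ in Lemma~\ref{lem:approx} is sharp, even for the
Hadamard map with $N=2$. Take $f(x)=(x_2-3t^2)^2$ and $z=(\sqrt{1-t^2},t)$ with
$t>0$ small. Then $\|\grad g(z)\|\le8t^3$, $\Hess g(z)=8t^4>0$ and $\Lambda\le2$,
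while $\gamma=4t^2(1-t^2)$.
\end{remark}

\section{From KKT Points to Flats}\label{sec:flats}

We now turn condition (b) into the following property of $L$:
\begin{equation}
 \ker(X|_U)\text{ is a flat, for every flat $U$ and every }X\in L.
 \tag{F}\label{F}
\end{equation}

\begin{theorem}\label{thm:flats}
If condition \textup{(b)} of Theorem~\ref{thm:main} holds, then $q(\cS)=K$ and
$L$ satisfies \eqref{F}.
\end{theorem}

We assume (b) throughout this section and begin with three lemmas.

\begin{lemma}\label{lem:onto}
$q(\cS)=K$.
\end{lemma}

\begin{proof}
Given $y\in K$, let $f=\|\cdot-y\|^2$ and let $z$ minimize $g$. By (b), $x=q(z)$
satisfies the first-order condition. So $(x-y)^\top(y-x)\ge0$, and $x=y$.
\end{proof}

For $z\in\cS$, let $U(z)$ be the smallest flat containing $z$. It depends only on
$q(z)$, because for $B\in L_+$ we have $Bz=0$ if and only if $\ell_B(q(z))=0$.

\begin{lemma}\label{lem:test}
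If $U$ is a flat, $X\in L$ and $z\in\cS\cap\ker(X|_U)$, then
$U(z)\subseteq\ker(X|_U)$.
\end{lemma}

\begin{proof}
Write $U=\ker B$ with $B\in L_+$. Put $x=q(z)$ and $F=\{y\in K:\ell_B(y)=0\}$.
Consider any $Z\in L$ with $z\in\ker(Z|_U)$. Then $\ell_Z(x)=0$ and
$Zz\in\ran B$, so there is $c>0$ with $(h^\top Zz)^2\le c\,h^\top Bh$ for all
$h$. Extend $\ell_B$ and $\ell_Z$ affinely to $\R^n$ and take
$f=\ell_B-\ell_Z^2/(4c)$. For this objective $G=B$, and \eqref{eq:hess} gives
\[
 \grad g(z)=0,\qquad
 \Hess g(z)[h,h]=2h^\top Bh-\tfrac2c(h^\top Zz)^2\ge0 .
\]
By (b), $x$ is a second-order KKT point. On $F$ we have $f=-\ell_Z^2/(4c)$.
Applying \eqref{eq:second} to sequences in $F$ therefore yields
\begin{equation}\label{eq:vanish}
 \ell'_Z(u)=0\qquad\text{for all }u\in\lin_K(x)\cap T_F(x).
\end{equation}

In particular, $\ell'_X$ vanishes on $\lin_F(x)$. The annihilator of $\lin_F(x)$
is the span of the dual cone of $T_F(x)$. Since also $\ell_X(x)=0$, we can write
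$X=Z_1-Z_2$, where $Z_i\in L$, $\ell_{Z_i}\ge0$ on $F$ and $\ell_{Z_i}(x)=0$.
Then $Z_i|_U\succeq0$ and $z\in\ker(Z_i|_U)$, so \eqref{eq:vanish} applies to
$Z_i$.

Let $w\in\cS\cap U(z)$ and $u=q(w)-x$. We have $u\in\lin_K(x)$ by \eqref{eq:lin},
and $u\in T_F(x)$ because $w\in U$. Hence $w^\top Z_iw=\ell'_{Z_i}(u)=0$. As
$Z_i|_U\succeq0$, this means $w\in\ker(Z_i|_U)$ for $i=1,2$. Thus
$w\in\ker(X|_U)$.
\end{proof}

Call a subspace $W$ \emph{saturated} if every $z\in\cS$ with
$q(z)\in q(\cS\cap W)$ lies in $W$.

\begin{lemma}\label{lem:convex}
If $W\neq0$ is saturated, then $q(\cS\cap W)$ is convex.
\end{lemma}

\begin{proof}
We first construct a section of $q$. If $q(z)\in\ri K$, then $U(z)=\R^N$, and
Lemma~\ref{lem:test} with $U=\R^N$ shows that $z$ is separating. So, over
$\ri K$, the map $q|_{\cS}$ is a proper surjective submersion. By Ehresmann's
theorem it is a fiber bundle there. The base is contractible, so there is a
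continuous $s:\ri K\to\cS$ with $q\circ s=\mathrm{id}$.

We now use induction on $\dim W$. Let $D=\conv q(\cS\cap W)$ and $k=\dim D$. We
may assume $k\ge1$. A point $y$ of the relative boundary $\partial D$ minimizes
over $D$ some $\ell_X$ that is not constant on $D$. Let $W'\subsetneq W$ be the
eigenspace for the least eigenvalue of $X|_W$. Then $W'$ is saturated and
$y\in\conv q(\cS\cap W')$. By induction, $y\in q(\cS\cap W')$. Thus
\[
 \partial D\subseteq q(\cS\cap W).
\]

Suppose that some $p\in\ri D$ is not in $q(\cS\cap W)$. Composing $q$ with the
radial projection from $p$ gives a continuous map
$\theta:\cS\cap W\to\partial D$ with $\theta(-z)=\theta(z)$. Fix $x_0\in\ri K$
and put $s_t(y)=s((1-t)y+tx_0)$ for $y\in\partial D$ and $0<t<1$. Any limit point
of the vectors $s_t(y)$, as $t\to0$ and $y$ varies, is mapped by $q$ into
$\partial D$. It therefore lies in $W$, by saturation. So the distance from
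$s_t(y)$ to $W$ tends to zero uniformly in $y$. For small $t$ the map
$\sigma_t=P_Ws_t/\|P_Ws_t\|$ from $\partial D$ to $\cS\cap W$ is thus well
defined, and $\theta\circ\sigma_t$ tends uniformly to the identity of
$\partial D$. Since $\partial D$ is a $(k-1)$-sphere, $\theta\circ\sigma_t$ is
homotopic to the identity for small $t$.

It follows that $\theta$ is nonzero on reduced homology with $\Z_2$ coefficients
in degree $k-1$. Hence $\cS\cap W$ is a $(k-1)$-sphere. But $\theta$ factors
through the double cover $S^{k-1}\to\R P^{k-1}$, which is zero on that group.
This contradiction shows that $q(\cS\cap W)=D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flats}]
The first claim is Lemma~\ref{lem:onto}. Let $W=\ker(X|_U)$, which we may assume
is nonzero. It is saturated, by Lemma~\ref{lem:test} and because $U(z)$ depends
only on $q(z)$. By Lemma~\ref{lem:convex} we can choose $z\in\cS\cap W$ with
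$q(z)$ in the relative interior of the convex set $q(\cS\cap W)$. If $B\in L_+$
and $Bz=0$, then $\ell_B$ vanishes on this whole set, so $BW=0$. Hence
$W\subseteq U(z)$. Lemma~\ref{lem:test} gives the reverse inclusion, so $W$ is a
flat.
\end{proof}

\section{From Flats to Jordan Algebras}\label{sec:jordan}

The remaining step concerns only spaces of symmetric forms.

\begin{theorem}\label{thm:jordan}
Let $L$ be a linear space of symmetric forms on a finite-dimensional Euclidean
space $V$, containing the inner product $I$. If $L$ satisfies \eqref{F}, then $L$
is a Jordan algebra.
\end{theorem}

\begin{proof}
We use induction on $\dim V$. Flats and property \eqref{F} do not depend on the
inner product, so any positive definite member of $L$ may serve as $I$. We make
three observations.
\begin{enumerate}[label=(\roman*)]
\item Let $U\neq V$ be a flat. By \eqref{F}, the flats of $L|_U=\{X|_U:X\in L\}$
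are the flats of $L$ contained in $U$. So $L|_U$ satisfies \eqref{F} and is a
Jordan algebra.
\item Let $U\neq0$ be a flat. Regard $L_U=\{X\in L:U\subseteq\ker X\}$ as a space
of forms on $V/U$, with any positive definite member as inner product. Its flats
are the spaces $U'/U$ with $U'\supseteq U$ a flat of $L$. So $L_U$ satisfies
\eqref{F} and is a Jordan algebra. By (J2), the sum of two flats of $L$ with
nonzero intersection is a flat.
\item By \eqref{F}, eigenspaces of members of $L$ are flats, and $X|_E$ is scalar
for $X\in L$ and $E$ an atom. Hence $P_E\in L$ whenever $E$ is an atom and
$E^\perp$ is a flat.
\end{enumerate}
If $V$ is an atom, then $L=\R I$. Assume it is not. The \emph{depth} of an atom
$E$ is the rank of $L_E$, that is, the length of any maximal chain of flats from
$E$ to $V$.

\medskip\noindent\textbf{Step 1: some atom has depth at least three.}
Let $E$ be such an atom, and let $U_1\ne U_2$ be maximal proper flats containing
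it. By (ii), $U_1+U_2=V$ and $U_1\cap U_2\ne E$. By (i), the spaces
$U_i\cap E^\perp$ are flats. Their intersection is nonzero and their sum is
$E^\perp$. So $E^\perp$ is a flat. This argument works for every choice of inner
product in $L$.

We claim that every atom $E'$ has depth at least three. The algebra $L|_{U_1}$
has rank at least three, so the claim holds if $E'\subseteq U_1$. Otherwise
$E'\cap U_1=0$. Choose $B,B'\in L_+$ with kernels $U_1$ and $E'$, and take $B+B'$
as the inner product for the moment. Then $E'\perp U_1$. By (i), $U_1$ contains
three mutually orthogonal atoms $E_1,E_2,E_3$. Each has depth at least three, so
\[
 V\supsetneq E_1^\perp\supsetneq E_1^\perp\cap E_2^\perp\supsetneq
 E_1^\perp\cap E_2^\perp\cap E_3^\perp\supseteq E'
\]
is a chain of flats. This proves the claim.

Return to the original inner product. By (iii), $L$ contains the projection onto
every atom. By (i), each eigenspace of a nonscalar $X\in L$ is an orthogonal sum
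of atoms. So $X^2\in L$, and we are done.

\medskip\noindent\textbf{Step 2: points and lines.}
From now on every atom has depth at most two. Call an atom of depth two a
\emph{point}, and call a flat lying strictly between an atom and $V$ a
\emph{line}. For a line $U$, the algebra $L|_U$ has rank two and its atoms are
points. By (ii), every point $E$ lies on at least two lines, and any two lines
through $E$ meet in $E$ and span $V$.

Call an eigenvalue $\lambda$ of $X\in L$ \emph{intermediate} if it is neither the
least nor the greatest. Its eigenspace $W$ is a point, because $L_W$ contains the
indefinite form $X-\lambda I$ and so has rank at least two. The matrix $X^2$ lies
in the span of $I$, $X$ and the projections onto the intermediate eigenspaces. By
(iii), it therefore suffices to show that $E^\perp$ is a flat for every point
$E$. In particular, we may assume that points exist.

For a point $E$ and a line $U$, put
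\[
 m(E)=\dim L_E-2,\qquad \mu(U)=\dim L|_U-2,\qquad
 \tau(E)=\dim\{(I-P_E)XP_E:X\in L\}.
\]
The map $X\mapsto XP_E$ on $L$ has kernel $L_E$ and rank $1+\tau(E)$. If $U_1$
and $U_2$ are distinct lines through $E$, then $(I-P_E)XP_E$ is determined by the
blocks $(P_{U_i}-P_E)XP_E$, which range over spaces of dimension $\mu(U_i)$.
Hence
\begin{equation}\label{eq:countE}
 \dim L=3+m(E)+\tau(E),\qquad \tau(E)\le\mu(U_1)+\mu(U_2).
\end{equation}

Suppose $\tau(E)=0$ for some point $E$, so that every member of $L$ acts on $E$
as a scalar. Take a line $U=E\oplus E'$, with $E'$ a point, and another line $U'$
through $E'$. Then $V=E\oplus U'$. A member of $L_+$ with kernel $U'$ acts on $E$
as a nonzero scalar, so $U'=E^\perp$. Thus $L=\R P_E\oplus L|_{U'}$, which is a
Jordan algebra by (i). We may therefore assume that
\begin{equation}\label{eq:tau}
 \tau(E)\ge1\quad\text{for every point }E.
\end{equation}

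By \eqref{eq:countE}, every point $E$ now lies on a line with $\mu\ge1$. By (J3),
that line has dimension $2\dim E$. Let $E\oplus E_1$ and $E\oplus E_2$ be any two
lines through a point $E$, where $E_1,E_2$ are points orthogonal to $E$. Let
$a,b,c$ be the dimensions of $E,E_1,E_2$, so $\dim V=a+b+c$. Every line through
$E$ other than $E\oplus E_1$ has dimension $a+c$. Hence $a\in\{b,c\}$. The same
reasoning at $E_1$ and $E_2$ gives $b\in\{a,c\}$ and $c\in\{a,b\}$. So $a=b=c$.
Thus $\dim V=3d$ for some $d$, all points have dimension $d$, and all lines have
dimension $2d$.

Let $\lambda$ be an intermediate eigenvalue of $X\in L$, with eigenspace $E$. In
the algebra $L_E$, the form $X-\lambda I$ has two eigenspaces, each of dimension
$d$. So $X$ has $d$ eigenvalues below $\lambda$ and $d$ above it, counted with
multiplicity. It follows that $X$ has exactly three distinct eigenvalues, each of
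multiplicity $d$. Matrices with an intermediate eigenvalue exist in $L$, because
$L_E$ has indefinite members for any point $E$. They are the $X$ for which
$I,X,X^2$ are independent, so they are dense in $L$. By continuity, \emph{all
eigenvalue multiplicities in $L$, and so the dimensions of all flats, are
multiples of $d$}.

\medskip\noindent\textbf{Step 3: the lines form a compact manifold.}
Let $\cR$ be the compact set of orthogonal projections of rank $d$ in $L$. Every
member of $L_+$ of rank $d$ is a multiple of an element of $\cR$. So every line
is the kernel of exactly one element of $\cR$. Fix $B\in\cR$ and put $U=\ker B$.
The range of $B$ is a flat of dimension $d$, hence an atom. Relative to
$V=\ran B\oplus U$, the members of $L$ thus have the form
$\left(\begin{smallmatrix}\alpha I&Y^\top\\Y&Z\end{smallmatrix}\right)$. Put
\[
 \cY=\Bigl\{Y:\ \begin{pmatrix}0&Y^\top\\Y&0\end{pmatrix}\in L\Bigr\},
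 \qquad \nu(B)=\dim\cY .
\]
Then $\dim L=1+\nu(B)+\dim L|_U$. For nonzero $Y\in\cY$, the space $\ker Y^\top$
is the intersection of $U$ with the kernel of a member of $L$. It is therefore a
flat, and its dimension is at least $d$ and less than $2d$. So $U$ is a line and
$\ker Y^\top$ is a point on it. If $\cY=0$, then $\dim L|_U=\dim L-1\ge2$, so $U$
is not an atom and is again a line. In all cases
\begin{equation}\label{eq:countB}
 \dim L=3+\nu(B)+\mu(U),\qquad
 \cY=\bigcup_{\text{points }E\subset U}\cY_E,\quad
 \text{where }\cY_E=\{Y\in\cY:Y^\top E=0\}.
\end{equation}
For a point $E\subset U$, apply (J3) to $L_E$ with the functional $\tr/d$, the
trace being taken on $V$. It shows that
\[
 \cR_E=\{B'\in\cR:B'E=0\}
\]
is a smooth sphere of dimension $m(E)$. Its tangent space at $B$ consists of the
matrices $\left(\begin{smallmatrix}0&Y^\top\\Y&0\end{smallmatrix}\right)$ with
$Y\in\cY_E$. In particular, $\dim\cY_E=m(E)$.

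We claim that near $B$ the set $\cR$ is an analytic manifold of dimension
$\nu(B)$. Choose a linear map $T$ on $L|_U$ such that
$\left(\begin{smallmatrix}0&T(Z)^\top\\T(Z)&Z\end{smallmatrix}\right)\in L$. The
members of $L$ with $\alpha=1$ are parametrized by $(Y,Z)\in\cY\times L|_U$ as
\[
 \begin{pmatrix}I&(Y+T(Z))^\top\\Y+T(Z)&Z\end{pmatrix}.
\]
Such a matrix is a multiple of an element of $\cR$ if and only if
\[
 \Phi(Y,Z):=Z-(Y+T(Z))(Y+T(Z))^\top=0 .
\]
Let $\pi$ be a linear projection from the symmetric forms on $U$ onto $L|_U$. By
the implicit function theorem, the solutions of $\pi\Phi=0$ near the origin form
an analytic graph $Z=\hat Z(Y)=O(\|Y\|^2)$. It remains to show that
$\chi(Y)=\Phi(Y,\hat Z(Y))$ vanishes near $0$. By \eqref{eq:countB}, every
$Y_0\in\cY$ is the velocity at $B$ of a smooth curve in some $\cR_E$. So $\chi$
vanishes along a curve $Y(t)=tY_0+O(t^2)$. If $\chi$ had a nonzero Taylor series,
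its homogeneous term of lowest degree would vanish at every $Y_0$, which is
absurd. This proves the claim, and shows that $Y$ is a chart of $\cR$ at $B$.

\medskip\noindent\textbf{Step 4: the dimension of $\cR$.}
Some line has $\mu\ge1$ and so contains infinitely many points. Each of them lies
on a further line, and these further lines are distinct. So the compact manifold
$\cR$ is infinite, and we may choose $B$ with $\nu:=\nu(B)\ge1$. Keep the
notation of Step~3 and put $\mu=\mu(U)$. If $\mu=0$, then $U$ contains only two
points, and $\cY=\cY_E$ for one of them. Then $m(E)=\nu$, and \eqref{eq:countE}
and \eqref{eq:countB} give $\tau(E)=0$, against \eqref{eq:tau}. So $\mu\ge1$.

Let $\widehat\cR$ be obtained from $\cR$ by replacing $B$ with the unit sphere of
$\cY$, using polar coordinates in the chart $Y$. It is a compact manifold with
boundary, homotopy equivalent to $\cR\setminus\{B\}$. For $B'\in\cR\setminus\{B\}$
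the space $U\cap\ker B'$ has dimension $d$. We may therefore define
\[
 \psi(B')=\frac{B'|_U}{\tr(B'|_U)}\in\Sigma(L|_U)\cong S^{\mu}.
\]
In the chart, $B'|_U$ is a multiple of $\tilde Y\tilde Y^\top$ with
$\tilde Y=Y+O(\|Y\|^2)$. So $\psi$ extends continuously to $\widehat\cR$, with
value $YY^\top/\tr(YY^\top)$ at a boundary point $Y$. The fiber over the element
with kernel $E$ is the union of $\cR_E\setminus\{B\}$ and the unit sphere of
$\cY_E$. This is the sphere $\cR_E$ with $B$ replaced by its tangent directions,
which is a closed ball of dimension $m(E)$. (It is a single point if $m(E)=0$.)

The Vietoris--Begle theorem implies that a continuous surjection of compact
metric spaces with contractible fibers induces an isomorphism in \v{C}ech
cohomology \cite[Section~6.9]{Spanier}. Hence $\widehat\cR$ and
$\cR\setminus\{B\}$ have the $\Z_2$-cohomology of $S^\mu$. In particular,
$\widehat\cR$ is connected. It maps onto $\cR$ because $\nu\ge1$, so $\cR$ is a
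closed connected $\nu$-manifold. Deleting a point from such a manifold preserves
$\Z_2$-cohomology in degrees below $\nu$ and leaves none in other degrees. So
$\mu<\nu$, and $\mu$ is the only degree strictly between $0$ and $\nu$ in which
$\cR$ has nonzero cohomology. Poincar\'e duality now forces $\nu-\mu=\mu$.

As $\cR$ is connected, $\nu(B')=2\mu$ for all $B'\in\cR$. By \eqref{eq:countB},
$\dim L=3+3\mu$ and $\mu(U')=\mu$ for every line $U'$. Then \eqref{eq:countE}
gives
\begin{equation}\label{eq:mmu}
 m(E)=3\mu-\tau(E)\ge\mu\quad\text{for every point }E.
\end{equation}

\medskip\noindent\textbf{Step 5: two points span a line.}
Let $E_1\ne E_2$ be points. Two lines through $E_2$ meet only in $E_2$, so some
line $U'$ contains $E_2$ but not $E_1$. Then $V=E_1\oplus U'$, and the
restriction map $L_{E_1}\to L|_{U'}$ is injective. By \eqref{eq:mmu} it is onto.
Choose $X\in L_{E_1}$ with $\ker(X|_{U'})=E_2$. Then $\ker X=E_1\oplus E_2$, so
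this space is a flat.

Finally, let $E$ be any point. As in Step~2, take two lines $E\oplus E_1$ and
$E\oplus E_2$ with $E_1,E_2$ orthogonal to $E$. Then $E^\perp=E_1\oplus E_2$ is a
flat, as required.
\end{proof}

\section{Extensions}\label{sec:ext}

The same criterion governs conic constraints. Suppose that
$\spn\{A_1,\dots,A_n\}$ contains a positive definite matrix. After a linear
change of $z$, we may assume that this matrix is $I$. Let $C=\conv q(\R^N)$,
which is the closed cone over $K$. We compare minimizing $f$ on $C$ with
minimizing $g=f\circ q$ on $\R^N$. For the latter problem, a second-order KKT
point is a point where $\nabla g=0$ and $\nabla^2g\succeq0$.

\begin{theorem}\label{thm:cone}
Under this assumption, conditions \textup{(a)}, \textup{(b)} and \textup{(c)} of
Theorem~\ref{thm:main} remain equivalent when $\cS$ and $K$ are replaced by
$\R^N$ and $C$.
\end{theorem}

\begin{proof}
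Each $\ell_X$ now extends to a linear function with $\ell_X(q(z))=z^\top Xz$ for
all $z\in\R^N$.

Assume (c), fix $z$, and take $R>\|z\|$. Consider the map $(w,s)\mapsto R^2q(w)$
on the unit sphere of $\R^{N+1}$. Its space of matrices is $L\oplus\R$, a Jordan
algebra with a separating vector. Its convex set is $\{x\in C:\ell_I(x)\le R^2\}$,
which agrees with $C$ near $q(z)$. Since $(w,s)\mapsto Rw$ is a chart on the
hemisphere $s>0$, Theorem~\ref{thm:main} gives (a).

Now assume (b) for $\R^N$ and $C$. Section~\ref{sec:flats} uses (b) in only two
places. In Lemma~\ref{lem:onto}, the function $\|q(z)-y\|^2$ is coercive on
$\R^N$. The same argument gives $q(z)=y$ at a minimizer, and
$\|z\|^2=\ell_I(y)=1$. In Lemma~\ref{lem:test}, use the linear extensions of
$\ell_B$ and $\ell_Z$. The displayed formulas then hold for the Euclidean
gradient and Hessian and for all $h\in\R^N$. So $x$ is a second-order KKT point
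on $C$, and hence on the subset $K$. The rest of the proof of
Theorem~\ref{thm:flats} is unchanged. With Theorem~\ref{thm:jordan} we obtain
(d), and so (c).
\end{proof}

For $q(F)=FF^\top$ with $F\in\R^{r\times k}$, the space $L$ is the Jordan algebra
of left multiplications by symmetric matrices. It has a separating vector exactly
when $k\ge r$, in agreement with \cite[Theorem~2.1 and Example~2.1]{DW2}. The
criterion also shows that the failure of $F\mapsto F^2$ found in \cite{DW2} is
shared by every symmetric cone other than the orthant.

\begin{corollary}
Let $(\mathbb{A},\circ)$ be a Euclidean Jordan algebra in the abstract sense of
\cite{FK}. The parametrization $y\mapsto y\circ y$ of its cone of squares
preserves second-order KKT points if and only if $\mathbb{A}$ is isomorphic to
$\R^N$ with the Hadamard product.
\end{corollary}

\begin{proof}
Here $L$ consists of the multiplication operators $M_a:y\mapsto a\circ y$, and
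the unit is a separating vector. If $M_a^2\in L$, evaluation at the unit gives
$M_a^2=M_{a\circ a}$. So if $L$ is closed under squaring, no idempotent $c$ has
$\frac12$ as an eigenvalue of $M_c$. The Peirce decomposition
\cite[Chapter~IV]{FK} then shows that $\mathbb{A}$ is spanned by orthogonal
idempotents. Conversely, for the Hadamard product $L$ consists of the diagonal
matrices.
\end{proof}

\section{Conclusion}

Among quadratic parametrizations with convex image, the correspondence of
second-order KKT points proved in \cite{LMY} holds exactly when the defining
matrices span a Jordan algebra with the identity. This extends the correspondence
to a family of curved sets and rules it out for all polytopes except simplices.
The negative results concern homogeneous quadratic maps on a sphere or a linear
space. They do not exclude maps with linear or higher-degree terms, or maps
defined on other manifolds.

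\begin{thebibliography}{99}

\bibitem{Albert} A.~A. Albert. On a certain algebra of quantum mechanics.
\emph{Ann. of Math.} 35 (1934), 65--73.

\bibitem{Bertsekas} D.~P. Bertsekas. \emph{Nonlinear Programming}, 2nd ed. Athena
Scientific, 1999.

\bibitem{BES} A.~Bik, H.~Eisenmann and B.~Sturmfels. Jordan algebras of symmetric
matrices. \emph{Le Matematiche} 76 (2021), 337--353.

\bibitem{BVB} N.~Boumal, V.~Voroninski and A.~S. Bandeira. Deterministic
guarantees for Burer--Monteiro factorizations of smooth semidefinite programs.
arXiv:1804.02008.

\bibitem{DW1} L.~Ding and S.~J. Wright. On squared-variable formulations.
arXiv:2310.01784.

\bibitem{DW2} L.~Ding and S.~J. Wright. On squared-variable formulations for
nonlinear semidefinite programming. arXiv:2502.02099.

\bibitem{FK} J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}.
Oxford University Press, 1994.

\bibitem{JvNW} P.~Jordan, J.~von Neumann and E.~Wigner. On an algebraic
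generalization of the quantum mechanical formalism. \emph{Ann. of Math.} 35
(1934), 29--64.

\bibitem{KRSA} S.~Kumar, A.~Rahman, A.~Srivastava and P.-A. Absil. Smooth
reparameterizations of functions on simplicial product spaces: Applications to
probabilistic tensor decomposition and functional data registration.
arXiv:2608.02576.

\bibitem{LKB} E.~Levin, J.~Kileel and N.~Boumal. The effect of smooth
parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

\bibitem{LMY} Q.~Li, D.~McKenzie and W.~Yin. From the simplex to the sphere:
Faster constrained optimization using the Hadamard parametrization.
arXiv:2112.05273.

\bibitem{MR} R.~Mendes and M.~Radeschi. Singular Riemannian foliations and their
quadratic basic polynomials. arXiv:1611.02067.

\bibitem{Radeschi} M.~Radeschi. Clifford algebras and new singular Riemannian
foliations in spheres. arXiv:1401.2546.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}.
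Springer, 1998.

\bibitem{Salzmann} H.~Salzmann, D.~Betten, T.~Grundh\"ofer, H.~H\"ahl,
R.~L\"owen and M.~Stroppel. \emph{Compact Projective Planes}. De Gruyter, 1995.

\bibitem{Spanier} E.~H. Spanier. \emph{Algebraic Topology}. McGraw-Hill, 1966.

\bibitem{TT} T.~Tang and K.-C. Toh. Optimization over convex polyhedra via
Hadamard parametrizations. arXiv:2410.23874.

\end{thebibliography}

\appendix

\section{Proof of Jordan Calculus}\label{app}

\begin{proof}[Proof of \textup{(J1)}]
The product $X\circ Y=\frac12(XY+YX)=\frac12((X+Y)^2-X^2-Y^2)$ lies in $\cJ$. So
do $XYX=2X\circ(X\circ Y)-X^2\circ Y$ and all polynomials in $X$. The other
matrices listed are polynomials in $X$.
\end{proof}

\begin{proof}[Proof of \textup{(J2)}]
The projection onto $\ker B$ is a polynomial in $B$, and $\ran P=\ker(I-P)$ for a
projection $P$. This identifies the flats and shows that they are closed under
orthogonal complements. They are closed under intersections, hence under sums. So
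they form a sublattice of the modular lattice of subspaces. Splitting off one
atom at a time writes a flat as an orthogonal sum of atoms. If $X|_E$ were not
scalar, a spectral projection of $P_EXP_E$ would give a nonzero flat strictly
inside $E$.
\end{proof}

\begin{proof}[Proof of \textup{(J3)}]
Three distinct eigenvalues would give a chain of flats of length three. So the
members of $\Sigma(\cJ)$ are the matrices $P/\tr P$ with $P\ne0,I$ a projection
in $\cJ$, and their kernels are the atoms. The set $\Sigma(\cJ)$ is the relative
boundary of $\{X\in\cJ_+:\tr X=1\}$, a compact convex set of dimension
$\dim\cJ-1$. If $\dim\cJ=2$, then $\cJ$ is spanned by two complementary
projections and the claims are immediate.

Otherwise $\Sigma(\cJ)$ is connected. The largest eigenvalue $1/\tr P$ is
continuous on it, so it is constant. Comparing $P$ with $I-P$ gives
$\tr P=\frac12\dim V$. All members of $\Sigma(\cJ)$ are then at the same
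Frobenius distance from $I/\dim V$, so $\Sigma(\cJ)$ is a round sphere. By (J2),
$X\mapsto X|_{\ker B}$ is a linear functional. It is nonnegative on $\cJ_+$, zero
at $B$ and positive at $I$, so it defines the tangent hyperplane at $B$.
Replacing the trace by another positive functional only rescales $\Sigma(\cJ)$
along the rays of $\cJ_+$.
\end{proof}

\end{document}
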